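\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}

\title[Cusps and limit laws for Laplace likelihoods]{Cusps and limit laws for Laplace likelihoods with application to nonlinear dynamic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

Higher-order Laplace approximations are fast enough to use on very long records. This paper finds what they do as the record length $n$ grows, in models whose posterior can split from one peak into two. A data value where the split begins is called a cusp. One scalar parameter is estimated by global maximization over a compact interval.

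The first result is for a scalar autoregression with an S-shaped saturating map, observed with noise that is small relative to the process noise. With $k\ge2$ correction terms, the error in the log-likelihood has exact order $n^{4k/5}$. With any $k\ge1$, the estimator keeps a positive probability of falling in every subinterval, whatever the true parameter is. For $n$ independent subjects with latent paths of any dimension, one cusp gives the same lower bound on the error. Under global transversality and tail conditions, the estimator converges in law to an explicit density, which is the same for all $k\ge1$. Under related conditions and with compactly supported data, jumps between peaks give the basic Laplace estimator the rate $n^{1/3}$ and a Chernoff limit.

For one step of a logistic map with noise variance $\varepsilon\to0$, consistency is lost at $n\asymp\varepsilon^{-(k+1)/(2k-1)}$. A one-compartment pharmacokinetic model has a cusp when its two random effects have unequal variances and its measurement noise is small.

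Keywords: Laplace approximation, state space model, nonlinear mixed model, cusp catastrophe, stable law, cube-root asymptotics.

\section{Introduction}

This paper asks what becomes of a Laplace-based parameter estimate when the model is nonlinear and the record is long. The likelihood of a noisy dynamic model is an integral over the unobserved path. Laplace's method replaces the integral by an expansion around the most likely path. It is a standard tool for mixed models and state space models \citep{PB,INLA,TMB}, and correction terms have been developed to reduce its bias \citep{SM,RYY}. \citet{Till} showed that for a Markov process the first correction can be computed in time linear in the number of time points, and proposed maximizing the result. This makes the correction affordable on long records, where bias matters most in comparison with sampling error.

Error theory for these methods assumes a peak whose curvature is under control \citep{Vonesh,Ogden17,Ogden21,KK}. In a nonlinear model that may be true for most data values and false for a few. A long record comes close to the exceptional values.

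The simplest exceptional value is a cusp. Near a cusp the negative log posterior looks like $x^4/4+ax^2/2+bx$, where $a$ and $b$ depend on the data and the parameter. The region $|a|\le r^2$, $|b|\le r^3$ has probability of order $r^5$, and there the $k$th correction has size $r^{-4k}$. So the largest of $n$ contributions has size $n^{4k/5}$. If the parameter can be adjusted to make $b$ vanish, the probability rises to $r^2$ and the largest contribution to $n^{2k}$. The exact log-likelihood is only of order $n$.

We turn this count into theorems for a scalar parameter. Theorem~\ref{thm:series} treats one long series from a saturating autoregression with relatively accurate measurements. It shows that the corrected estimator does not converge to any constant, already with the single correction used by \citet{Till}. Theorems~\ref{thm:one}--\ref{thm:cube} treat independent subjects. They give lower bounds from one cusp and, under global conditions, limit laws for every $k\ge0$. Theorem~\ref{thm:logistic} gives an example where the breakdown occurs at a sample size only polynomial in the precision, and occurs sooner as more terms are added.

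The closest statistical work is a recent preprint \citep{AQ}, which shows that maximizing an adaptive quadrature likelihood can be inconsistent when the curvature at the mode vanishes at a parameter value. In our limit theorems the Hessian is almost surely nonsingular at every parameter value, and the effect comes from near misses. The effect also differs from the artifact caused by small time steps and state-dependent noise \citep{Till,TK}, since our examples have constant noise and a fixed time step.

The idea of reading exponents from the scaling of a catastrophe is due to \citet{Berry}, in random optics. The same cusp scaling governs large velocity gradients in the forced Burgers equation \citep{EKMS}. The mechanism by which jumps produce cube-root rates is that of \citet{Chernoff} and \citet{KP}. To our knowledge, the rates and limit laws below are new for Laplace likelihoods.

\section{METHODS}

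\subsection{Two kinds of long record}

The parameter $\theta$ lies in a compact interval $\Theta$. We write $\ell$ for the negative log of the joint density of the path $\by\in\R^N$ and the data. The likelihood is $M=\int e^{-\ell}\,d^N\by$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\emph{A time series.} The model is
\[
y_{t+1}=\theta f(y_t)+s\xi_t,\qquad z_t=y_t+\tau\eta_t ,
\]
with independent standard normal $\xi_t,\eta_t$, known $s,\tau>0$, and a flat prior on $y_1$. Put $\kappa=\tau^2/s^2$. Apart from a constant of order $n$,
\begin{equation}\label{eq:ell}
\tau^2\ell=\frac12\sum_{t=1}^n(y_t-z_t)^2+\frac\kappa2\sum_{t=1}^{n-1}\big(y_{t+1}-\theta f(y_t)\big)^2 .
\end{equation}
We call a smooth function $f$ \emph{S-shaped} if
\begin{itemize}
\item $f'>0$ on $(-1,1)$ and $f'=0$ elsewhere;
\item $f'''$ has exactly two zeros in $(-1,1)$, both simple;
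\item $|f'''|\ge|f''|$ near $\pm1$.
\end{itemize}
An example is $f'(y)=e^{-1/(1-y^2)}$ on $(-1,1)$, for which $f''/f'=-2y/(1-y^2)^2$ and $f'''/f'=(6y^4-2)/(1-y^2)^4$.

\emph{Independent subjects.} Each of $n$ subjects has a latent path in $\R^N$ and a data vector $Z_i\in\R^q$. The $Z_i$ are independent with a continuous density $p$, which need not belong to the model. The function $\ell(\by,z,\theta)$ for one subject is smooth, for $\theta$ in a neighborhood of $\Theta$. It tends to infinity with $|\by|$, locally uniformly in $(z,\theta)$.

In both cases $M_n(\theta)$ is the likelihood of the whole record.

\subsection{Laplace approximation with $k$ corrections}

A \emph{critical path} is a global minimizer $\hat\by$ of $\ell$. It is \emph{degenerate} if its Hessian $\bH$ is singular. Otherwise the integral over a small neighborhood of $\hat\by$ has the expansion
\begin{equation}\label{eq:series}
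\log\int e^{-\ell/h}\,d^N\by\sim-\frac{\ell(\hat\by)}h+\frac N2\log(2\pi h)-\frac12\log|\bH|+\sum_{j\ge1}C_jh^j,\qquad h\to0.
\end{equation}
The approximation with $k$ corrections keeps the terms $j\le k$ and sets $h=1$. So $k=0$ is the basic approximation, and $C_1$ is the sum $IV+IIIa+IIIb$ of \citet{Till}. Each $C_j$ is a finite linear combination of contractions of $\bH^{-1}$ with derivatives of $\ell$ at $\hat\by$ \citep{SM}. It is additive when the Taylor series of $\ell$ splits into parts with no variables in common.

If there are several critical paths, we take the largest of the resulting values. If one is degenerate, we assign the value $0$. Write $g_k(z,\theta)$ for the approximation for one subject and $L_{n,k}(\theta)$ for the whole record. The estimator $\hat\theta_{n,k}$ is any measurable maximizer of $L_{n,k}$ on $\Theta$. Wherever we use it, the proofs show that almost surely no $\theta$ has a degenerate critical path. Then $L_{n,k}$ is upper semicontinuous, so a maximizer exists.

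\subsection{Cusps and ties}

A point $(z,\theta)$ is \emph{regular} if it has one critical path and that path is nondegenerate. It is a \emph{simple tie} if it has exactly two, both nondegenerate, and the difference $\Delta$ between the two local minimum values has $\nabla_z\Delta\ne0$.

Now suppose that there is one critical path and $\bH$ has a one-dimensional kernel. Minimizing $\ell$ locally over complementary directions leaves a function $V$ of one variable. The point is a \emph{cusp} if $V''''>0$ at the minimizer and the map $z\mapsto(V',V'')$ has rank two there. The cusp is \emph{moving} if also $\partial_\theta V'\ne0$.

We use the splitting lemma and the versality theorem for $x^4$ \citep{Brocker}. They say that near a cusp there are local coordinates $(x,\mathbf u)$ for $\by$, depending smoothly on $(z,\theta)$, in which
\begin{equation}\label{eq:normal}
\ell=\frac{x^4}4+\frac{a\,x^2}2+bx+\frac{|\mathbf u|^2}2+\ell_0 .
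\end{equation}
Here $a,b,\ell_0$ are smooth functions of $(z,\theta)$, and $a=b=0$ at the cusp. By the chain rule, at the cusp $dV'$ is a nonzero multiple of $db$, and $dV''$ is a nonzero multiple of $da$ plus a multiple of $db$. So $z\mapsto(a,b)$ has rank two, and the cusp is moving exactly when $\partial_\theta b\neq0$.

\subsection{Statement of Results}

We say that $X_n$ has \emph{exact order} $x_n$ if both $X_n/x_n$ and $x_n/X_n$ are bounded in probability.

\begin{theorem}[One long series]\label{thm:series}
Let $f$ be S-shaped and $\Theta\subset(0,\infty)$. There is $\kappa_0=\kappa_0(f,\Theta)>0$ such that the following holds when $\kappa\le\kappa_0$. Let $z_t=\mu_t+\tau\eta_t$, where the true path $\mu$ is any fixed sequence with $\sup_n n^{-1}\sum_{t\le n}|\mu_t|^j<\infty$ for every $j$.
\begin{enumerate}
\item[(a)] For $k\ge2$ and each $\theta\in\Theta$, the error $|L_{n,k}(\theta)-\log M_n(\theta)|$ has exact order $n^{4k/5}$.
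\item[(b)] For $k\ge1$ and each nonempty open interval $J\subset\Theta$,
\[
\liminf_{n\to\infty}P(\hat\theta_{n,k}\in J)>0 .
\]
\end{enumerate}
\end{theorem}

A path generated by the model has $|y_{t+1}|\le C+s|\xi_t|$, so almost surely it is an admissible $\mu$. The conclusions therefore hold for a correctly specified model with any true parameter. Both $s$ and $\tau$ may be arbitrarily small.

The next three theorems are for independent subjects. The first needs no information about the model away from one point. Write $\osc_J=\sup_J-\inf_J$.

\begin{theorem}[One cusp]\label{thm:one}
Let $(z_*,\theta_*)$ be a cusp with $p(z_*)>0$, and let $k\ge1$. For every $\delta>0$,
\[
\limsup_{n\to\infty}\ \sup_{x}P\big(|L_{n,k}(\theta_*)-x|\le\delta n^{4k/5}\big)\le C\delta^{5/(8k)} .
\]
If the cusp is moving and $J$ is an open interval containing $\theta_*$, then
\[
\limsup_{n\to\infty}P\big(\osc_JL_{n,k}\le\delta n^{2k}\big)\le C\delta^{1/(4k)} .
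\]
\end{theorem}

For comparison, $\sup_\theta|\log M_n(\theta)|=O_p(n)$ whenever $E\sup_\theta|\log M_1(\theta)|<\infty$.

Limit laws need global conditions. Let $\mathcal C$ be the set of $(z,\theta)\in\operatorname{supp}p\times\Theta$ with a degenerate critical path, and let $\Gamma$ be its projection on $\R^q$. When $\mathcal C$ consists of cusps, define
\[
w(\theta)=\int_{\{z:(z,\theta)\in\mathcal C\}}\frac{|\partial_\theta b|}{|\nabla_za\wedge\nabla_zb|}\,p(z)\,dS(z).
\]
Here $dS$ is surface measure (counting measure if $q=2$), and the integral is computed piece by piece in the coordinates \eqref{eq:normal}.

\begin{theorem}[Higher-order limit laws]\label{thm:laws}
Let $k\ge1$. Suppose that $\mathcal C$ is compact and consists of moving cusps, no two of which have the same $z$. Suppose that $E[\sup_\theta g_k(Z,\theta)^2;\,Z\notin U]<\infty$ for every neighborhood $U$ of $\Gamma$, and that $\int_\Theta w>0$.
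\begin{enumerate}
\item[(a)] Let $\theta_1,\dots,\theta_m$ be distinct, with $w(\theta_i)>0$. The variables $n^{-4k/5}L_{n,k}(\theta_i)$, centered at their means if $k=1$, converge jointly in law to independent nondegenerate stable variables of index $5/(4k)$.
\item[(b)] The estimator $\hat\theta_{n,k}$ converges in law to the distribution with density $w/\int_\Theta w$. There is $\gamma_k>0$, depending only on $k$, such that for $x>0$
\[
P\Big(\max_\Theta L_{n,k}\le xn^{2k}\Big)\to\exp\Big(-\gamma_k\,x^{-1/(2k)}\int_\Theta w\Big).
\]
\end{enumerate}
\end{theorem}

The basic estimator does converge, although its limit need not be the true parameter.

\begin{theorem}[The basic approximation]\label{thm:cube}
Let $p$ be smooth with compact support. Suppose that every point of $\operatorname{supp}p\times\Theta$ is regular, a simple tie, or a cusp. Then $\bar g(\theta)=Eg_0(Z,\theta)$ is smooth. Suppose that $\bar g$ has a unique maximizer $\theta_*$, which is interior and has $\bar g''(\theta_*)<0$. Put
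\[
\sigma^2=\int\Big(\frac12\log\frac{|\bH_1|}{|\bH_2|}\Big)^2\,\frac{|\partial_\theta\Delta|}{|\nabla_z\Delta|}\,p(z)\,dS(z),
\]
where the integral is over the ties at $\theta_*$, and $\bH_1,\bH_2$ are the two Hessians. Then $\sigma$ is finite. If $\sigma>0$, then
\[
n^{1/3}(\hat\theta_{n,0}-\theta_*)\ \Longrightarrow\ \Big|\frac{2\sigma}{\bar g''(\theta_*)}\Big|^{2/3}\argmax_{t\in\R}\{B(t)-t^2\},
\]
where $B$ is a two-sided standard Brownian motion.
\end{theorem}

Theorems~\ref{thm:one}--\ref{thm:cube} are proved in the next section. Theorem~\ref{thm:series} uses the same lemmas and is proved in the appendix.

\section{The Cusp Structure and What It Does to a Sum}

\subsection{The quartic}

Let $\hat x$ be a global minimizer of $x^4/4+ax^2/2+bx$, and put
\[
\lambda=3\hat x^2+a,\qquad r=\max(|a|^{1/2},|b|^{1/3}).
\]
Write $c_j(a,b)$ for the coefficient $C_j$ of this quartic.

\begin{lemma}\label{lem:quartic}
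For $r>0$ we have $|\hat x|\le Cr$ and $cr^2\le\lambda\le Cr^2$. The minimizer is unique unless $b=0>a$, when there are two of opposite sign. Each $c_j$ is continuous away from the origin, and
\[
c_j(t^2a,t^3b)=t^{-4j}c_j(a,b),\qquad c_j(-1,0)>0 .
\]
\end{lemma}

\begin{proof}
If $b\ne0$, a global minimizer has the sign of $-b$, and $x^3+ax+b$ has only one root of that sign. The case $b=0$ is explicit. A degenerate minimum has zero third derivative, which forces $\hat x=a=b=0$. The substitution $x\mapsto tx$ and compactness of $\{r=1\}$ now give the bounds and the scaling law. Mirror-image minimizers have the same coefficients, which gives continuity.

For $(a,b)=(-1,0)$, substitute $u=(x^2-1)/\sqrt2$ near $x=1$. The quartic becomes $u^2/2$ plus a constant, and $dx$ is proportional to $(1+\sqrt2u)^{-1/2}du$. So as formal series,
\[
G=\exp\Big(\sum_{j\ge1}c_jh^j\Big)=\sum_{j\ge0}G_jh^j,\qquad G_j=\binom{-1/2}{2j}2^j(2j-1)!! .
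\]
These coefficients satisfy $(j+1)G_{j+1}=(4j^2+4j+\frac34)G_j$. It follows that $Y=hG'/G=\sum jc_jh^j$ satisfies
\[
Y=h\big(4hY'+4Y^2+4Y+\tfrac34\big).
\]
By induction every $c_j$ is positive. The first two are $c_1=3/4$ and $c_2=3$.
\end{proof}

\begin{lemma}\label{lem:cusp}
Near a cusp, for $r>0$ and $k\ge1$,
\begin{equation}\label{eq:local}
g_0=A(\hat x,z,\theta)-\tfrac12\log\lambda,\qquad g_k=c_k(a,b)+O(r^{1-4k}),
\end{equation}
with $A$ smooth. If the cusp is moving, it has arbitrarily small neighborhoods $U\times J$ on which $b=0$ has a unique solution $\theta=\vartheta(z)$. Put $D(z)=a(z,\vartheta(z))$. Then $z\mapsto(D,\vartheta)$ has rank two, and on $U\times J$
\begin{gather}
|g_k|\le C\min\big(|D|^{-2k},\,|\theta-\vartheta|^{-4k/3}\big),\label{eq:peak1}\\
|D|^{2k}g_k=c_k\big(\sgn D,\ b/|D|^{3/2}\big)+o(1)\quad\text{uniformly as }D\to0.\label{eq:peak2}
\end{gather}
\end{lemma}

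\begin{proof}
The critical path at the cusp is unique, so all nearby critical paths lie in the chart \eqref{eq:normal}. Change variables in \eqref{eq:series} and expand the integral over $\mathbf u$. This leaves the quartic with an amplitude $A_0+hA_1+\cdots$, where the $A_i(x,z,\theta)$ are smooth and $A_0>0$. The formula for $g_0$ follows.

Next put $x=rx'$ and $h=r^4h'$. The new quartic has coefficients $(a/r^2,b/r^3)$, so its curvature at the minimum is bounded below. The Taylor coefficients of the new amplitude in $(x',h')$, other than the constant term, are $O(r)$. Hence $r^{4j}C_j=c_j(a/r^2,b/r^3)+O(r)$, which proves \eqref{eq:local}.

At a moving cusp $|b|\asymp|\theta-\vartheta|$ and $a=D+O(|b|)$. On the cusp set, the Jacobian of $(a,b)$ with respect to $(D,\vartheta)$ at fixed $\theta$ has modulus $|\partial_\theta b|$. This gives the rank. Also $|D|\le Cr^2$ and $|\theta-\vartheta|\le Cr^3$, which gives \eqref{eq:peak1}. For $|b|\le K|D|^{3/2}$ we have $a/D\to1$, so \eqref{eq:peak2} holds there by scaling and continuity. For larger $|b|$, both $|D|^{2k}g_k$ and the $c_k$ term are $O(K^{-4k/3})$. Let $K\to\infty$.
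\end{proof}

Since $c_k>0$ near $(-1,0)$, the lemma has the following consequences for every small neighborhood $U\times J$ of a cusp $(z_*,\theta_*)$ and all large $x$:
\begin{align}
\operatorname{vol}\{z\in U:g_k(z,\theta_*)>x\}&\ge cx^{-5/(4k)},\label{eq:vol1}\\
\operatorname{vol}\{z\in U:\textstyle\sup_Jg_k(z,\cdot)>x\}&\ge cx^{-1/(2k)}\quad\text{if the cusp is moving.}\label{eq:vol2}
\end{align}
For \eqref{eq:vol2}, take $-cx^{-1/(2k)}<D<0$ and $\theta=\vartheta(z)$.

\subsection{Two facts about sums}

\begin{lemma}\label{lem:upper}
Let $W_1,\dots,W_n\ge0$ satisfy $P(W_i>x)\le Cx^{-\alpha}$ for all $x>0$, where $\alpha<1$. Then $P(\sum W_i>Kn^{1/\alpha})\le C'K^{-\alpha}$. Independence is not needed.
\end{lemma}

\begin{proof}
Put $x=Kn^{1/\alpha}$. Then $P(\max W_i>x)\le Cnx^{-\alpha}$ and $E\sum\min(W_i,x)\le Cnx^{1-\alpha}/(1-\alpha)$. Apply Markov's inequality.
\end{proof}

The second fact rules out cancellation. It rests on the theorem of \citet{Kleitman}: if $\nu$ vectors in a normed space all have norm greater than $d$, then at most $\binom{\nu}{\lfloor\nu/2\rfloor}$ of their $2^\nu$ subset sums lie in any set of diameter at most $d$.

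\begin{lemma}\label{lem:lower}
Let $Z_1,\dots,Z_n$ be independent, and let $X$ map into a vector space with a seminorm, which may take the value $\infty$. Suppose that each $Z_i$ falls in each of two sets $S,S'$ with probability at least $\beta$, and that $2u<\|X(z)-X(z')\|<\infty$ for $z\in S$, $z'\in S'$. Then for every vector $x$,
\[
P\Big(\Big\|\sum X(Z_i)-x\Big\|\le u\Big)\le(n\beta)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Generate $Z_i$ as follows. With probability $2\beta$, draw one point from each of its conditional laws on $S$ and $S'$, and choose between them with a fair coin. Otherwise draw from the remaining part of its law. The number $\nu$ of coins is binomial $(n,2\beta)$. Condition on everything except the outcomes of the coins. By Kleitman's theorem, applied modulo vectors of seminorm zero, the event has probability at most $2^{-\nu}\binom\nu{\lfloor\nu/2\rfloor}\le(\nu+1)^{-1/2}$. Finally $E(\nu+1)^{-1}\le(2n\beta)^{-1}$.
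\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $X(z)=g_k(z,\theta_*)$ and $u=\delta n^{4k/5}$. Let $S'$ be a fixed set of positive probability on which $X$ is bounded, and let $S$ be the set in \eqref{eq:vol1} with $x=3u$. For large $n$, Lemma~\ref{lem:lower} applies with $n\beta=c\delta^{-5/(4k)}$.

For the second claim we may shrink $J$. Take $X(z)=g_k(z,\cdot)$, the seminorm $\osc_J$, and $u=\delta n^{2k}$. Let $S'$ be a fixed part of $U$ where $|D|$ is bounded below. Let $S$ be the set in \eqref{eq:vol2} with $x=3u$, omitting $D=0$. By \eqref{eq:peak1}, $X$ is bounded on $S'$, and on $S$ it is bounded near the ends of $J$. So the lemma applies with $n\beta=c\delta^{-1/(2k)}$.
\end{proof}

\subsection{The higher-order limit laws}

\begin{proof}[Proof of Theorem~\ref{thm:laws}]
Cut a neighborhood of $\Gamma$ into finitely many pieces, each inside a set $U$ from Lemma~\ref{lem:cusp}, whose boundaries meet $\{D=0\}$ in sets of surface measure zero. A point of $\Gamma$ is degenerate for only one $\theta$. So we can take each $U$ so small that $g_k$ is bounded on $U\times(\Theta\setminus J)$. Then \eqref{eq:peak1} holds for all $\theta\in\Theta$.

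(a) Put $\alpha=5/(4k)$. Use $(a,b)$ as two of the coordinates of $z$, and rescale them by $x^{-1/(2k)}$ and $x^{-3/(4k)}$. By \eqref{eq:local},
\[
x^{\alpha}P\big(\pm g_k(Z,\theta)>x\big)\to w_0(\theta)\operatorname{area}\{\pm c_k>1\},
\]
where $w_0$ is defined like $w$ without the factor $|\partial_\theta b|$. The sets $\{\pm c_k>1\}$ are bounded, and the level sets $\{c_k=\pm1\}$ are null by scaling. Data outside the pieces contribute nothing to the limit, because $\alpha<2$. The limit for the upper tail is positive when $w(\theta)>0$.

The cusps for different $\theta_i$ lie in disjoint compact sets of data. So the vector $(g_k(Z,\theta_i))_i$ is regularly varying with index $\alpha$, and its limit measure lies on the coordinate axes. The multivariate stable limit theorem \citep{Resnick} gives (a). Centering is needed only when $\alpha>1$, that is, when $k=1$.

(b) Subjects outside the pieces contribute $O_p(n)$, uniformly in $\theta$. Fix $K$, and call a subject in the pieces \emph{close} if $|D|\le K/n$. The pair $(D,\vartheta)$ has a bounded density. So by \eqref{eq:peak1}, the other subjects in the pieces satisfy
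\begin{equation}\label{eq:far}
E\sum_{i\text{ not close}}\sup_\theta|g_k(Z_i,\theta)|\le CK^{1-2k}n^{2k}.
\end{equation}

By the Jacobian found in Lemma~\ref{lem:cusp}, the density of $(D,\vartheta)$ at $(0,\theta)$ is $w(\theta)$. Hence the points $(nD,\vartheta)$ in $[-K,K]\times\Theta$ converge to a Poisson process with intensity $w(\theta)$. With probability tending to one, the values $\vartheta$ of the close subjects are more than $2/n$ from each other and from the ends of $\Theta$.

Outside the window $|\theta-\vartheta|\le1/n$, a close subject contributes $O(n^{4k/3})=o(n^{2k})$. Inside it, $b/|D|^{3/2}$ covers an interval that grows to the whole line. So by \eqref{eq:peak2} the subject's maximum there is $(\gamma_{\sgn D}+o(1))|D|^{-2k}$, where
\[
\gamma_\pm=\sup_bc_k(\pm1,b),\qquad \gamma_+\ge0,\quad\gamma_->0 .
\]
Thus $n^{-2k}L_{n,k}$ consists of separate peaks of height $\gamma_\pm|nD|^{-2k}$ at the positions $\vartheta$, up to a uniform error $O_p(K^{1-2k})+o_p(1)$.

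Let $n\to\infty$ and then $K\to\infty$. The positive heights and their positions form a Poisson process. The mean number with height above $x$ and position in an interval $J$ is
\[
\gamma_k\,x^{-1/(2k)}\int_Jw,\qquad \gamma_k=\gamma_+^{1/(2k)}+\gamma_-^{1/(2k)}.
\]
This process almost surely has a unique highest point. Since the intensity is a product, that point's position has density $w/\int_\Theta w$, and its height has the stated law.
\end{proof}

\subsection{The basic approximation}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Near a regular point $g_0$ is smooth. Near a simple tie it is smooth on each side of $\{\Delta=0\}$, with a jump of $\pm\frac12\log(|\bH_1|/|\bH_2|)$. Near a cusp it is given by \eqref{eq:local}. Take a finite partition of unity. In each piece of the last two kinds, use $\Delta$ or $(a,b)$ among the coordinates of $z$. Then $\theta$ occurs only in smooth functions, and $\log\lambda$ is integrable. So $\bar g$ is smooth.

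Let $J$ be an interval of length $\delta$, and put $O_J=\osc_Jg_0(Z,\cdot)$. We claim that
\begin{equation}\label{eq:osc}
EO_J^2+EO_J^3\le C\delta .
\end{equation}
It suffices to take $\delta$ small. Evaluate $\Delta$, $b$ and $r$ at a fixed point of $J$. Regular pieces give $O_J\le C\delta$, and ties give $O_J\le C\delta+C\mathbf 1\{|\Delta|\le C\delta\}$.

Near a cusp, $P(r\le u)\le Cu^5$. Implicit differentiation shows that $|\hat x|$ and $\log\lambda$ are locally Lipschitz in $(a,b)$ with constant $Cr^{-3}$. The sign of $\hat x$ changes only where $b=0$. If $r^3\ge K\delta$, for a large constant $K$, then $r$ changes by at most a constant factor on $J$. So in this case
\[
O_J\le C\delta r^{-3}+Cr\,\mathbf 1\{|b|\le C\delta\}.
\]
The second and third moments of the first term on this event are $O(\delta^{5/3})$.

If $r^3<K\delta$, then $O_J\le C+\log(C\delta^{1/3}/\min_Jr)$. Covering $J$ by intervals of length $u^3\delta$ gives
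\[
P\big(\textstyle\min_Jr\le u\delta^{1/3}\big)\le Cu^2\delta^{5/3},\qquad 0<u\le1 .
\]
So this case also contributes $O(\delta^{5/3})$, and \eqref{eq:osc} is proved.

The same bounds show that the region $r\le u$ contributes at most $Cu^2\delta+C\delta^{5/3}$ to $EO_J^2$. There the ties are $\{b=0>a\}$ and the jumps are $O(r)$, so $\sigma$ is finite. Apply the coarea formula to the ties outside this region, and then let $u\to0$. For fixed $t,t'$ this gives
\begin{equation}\label{eq:cov}
\delta^{-1}E\big(g_0(Z,\theta_*+t\delta)-g_0(Z,\theta_*+t'\delta)\big)^2\to\sigma^2|t-t'|.
\end{equation}

The rest is the usual cube-root argument, for which we cite \citet{vdV}. By \eqref{eq:osc}, the class $\{g_0(\cdot,\theta)-g_0(\cdot,\theta_*):|\theta-\theta_*|\le\delta\}$ has an envelope with $L^2$ norm at most $C\sqrt\delta$. For $u\le1$ it is covered by $Cu^{-2}$ brackets of $L^2$ size $u\sqrt\delta$. So the law of large numbers holds uniformly (Theorem 19.4), and $\hat\theta_{n,0}\to\theta_*$. The empirical process over the class has expected supremum at most $C\sqrt\delta$ (Corollary 19.35). Since $\bar g$ falls quadratically, $\hat\theta_{n,0}-\theta_*=O_p(n^{-1/3})$ (Theorem 5.52).

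Now consider $n^{1/6}\{g_0(\cdot,\theta_*+tn^{-1/3})-g_0(\cdot,\theta_*)\}$ for $t$ in a bounded interval. Its envelope has bounded second moment and third moment $O(n^{1/6})$, which gives the Lindeberg condition. The bracket count, \eqref{eq:osc} and \eqref{eq:cov} give the other conditions of Theorem 19.28. Hence, in the sense of uniform convergence on compact sets,
\[
n^{-1/3}\big\{L_{n,0}(\theta_*+tn^{-1/3})-L_{n,0}(\theta_*)\big\}\Longrightarrow\sigma B(t)+\tfrac12\bar g''(\theta_*)t^2 .
\]
The limit almost surely has a unique maximizer. The argmax theorem of \citet{KP} and Brownian scaling finish the proof.
\end{proof}

\section{Examples}

\subsection{Logistic growth and the sample size at which consistency is lost}

Each subject starts from a standard normal $y$. It is observed before and after one step of a logistic map:
\[
z_1=y+\sqrt\varepsilon\,\eta_1,\qquad z_2=\theta y-y^2/2+\sqrt\varepsilon\,\eta_2 .
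\]
The errors are independent standard normals, and $\varepsilon$ is known. Let $\Theta=[1,3]$. The data come from this model with $\theta=3/2$, and $p$ is their density.

\begin{theorem}\label{thm:logistic}
(a) For fixed $\varepsilon$ and $k\ge1$, $\hat\theta_{n,k}$ converges in law to the density on $\Theta$ proportional to $p\big((1+\varepsilon)\theta,\ \theta^2/2-1-\varepsilon\big)$.

(b) Let $n\to\infty$ and $\varepsilon\to0$. Then $\hat\theta_{n,0}\to3/2$ in probability. For $k\ge1$, in probability,
\[
\hat\theta_{n,k}\to\begin{cases}3/2&\text{if }n^{2k-1}\varepsilon^{k+1}\to0,\\ 2&\text{if }n^{2k-1}\varepsilon^{k+1}\to\infty.\end{cases}
\]
\end{theorem}

\begin{proof}
With $x=y-\theta$, the function $2\varepsilon\ell$ equals $x^4/4+ax^2/2+bx$ plus terms free of $x$, where
\[
a=2(1+\varepsilon+z_2)-\theta^2,\qquad b=2\big((1+\varepsilon)\theta-z_1\big).
\]
So $C_j=(2\varepsilon)^jc_j(a,b)$ exactly. Also $\vartheta=z_1/(1+\varepsilon)$ and $D=2(1+\varepsilon+z_2)-\vartheta^2$. The set $\mathcal C$ is the arc $a=b=0$, and away from it $g_k$ grows at most quadratically in $z$. Theorem~\ref{thm:laws} applies, and its Jacobian factor is constant. This proves (a).

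For (b), omit from $L_{n,k}$ the constants that depend only on $n$ and $\varepsilon$. A subject outside the rectangle $|D|\le1$, $0\le\vartheta\le4$ has $r\ge c$ for all $\theta\in\Theta$. Inside it, $r^2\ge c|D|$. The vertical distance from $z$ to the true curve is
\[
v=z_2-\tfrac32z_1+\tfrac12z_1^2=\tfrac12\{D+(\vartheta-2)(2\vartheta+1)\}+O(\varepsilon).
\]
Integrating over $y$ shows that on the rectangle the density of $(D,\vartheta)$ is at most $C\varepsilon^{-1/2}e^{-cv^2/\varepsilon}$, and at least $c\varepsilon^{-1/2}$ where $|v|\le\sqrt\varepsilon$. So the density of $D$ there is bounded above, and bounded below near $0$, uniformly in small $\varepsilon$.

The quantity $2\varepsilon\ell(\hat y)$ is continuous in $(z,\theta,\varepsilon)$ and at most $|z|^2$. By the uniform law of large numbers, its sample mean converges uniformly to the mean squared distance from $(y,\frac32y-\frac12y^2)$ to the curve with parameter $\theta$. This vanishes only at $\theta=3/2$. So the leading term of $L_{n,k}$ has scale $n/\varepsilon$ and selects the true value.

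The log determinants contribute $O_p(n)$ uniformly, because $E\sup_\theta|\log r|\le C$. By Lemma~\ref{lem:upper}, the $j$th corrections contribute $O_p(\varepsilon^jn^{2j})$ uniformly. Their ratios to $n/\varepsilon$ are $\nu_j=n^{2j-1}\varepsilon^{j+1}$. This sequence is geometric in $j$, and $\nu_0\to0$. So if $\nu_k\to0$, all corrections are negligible and the estimator is consistent. This includes $k=0$.

If $\nu_k\to\infty$, then $\varepsilon n^2\to\infty$ and the last correction dominates:
\[
(2\varepsilon)^{-k}n^{-2k}L_{n,k}=n^{-2k}\sum_ic_k(a_i,b_i)+o_p(1)\quad\text{uniformly}.
\]
Call a subject in the rectangle close if $|D|\le K/n$. As in \eqref{eq:far}, the others contribute $O_p(K^{1-2k})+o_p(1)$. Fix a small $\delta>0$. By the density bounds, with probability tending to one every close subject has $|\vartheta-2|<\delta$. The probability that two of them have values $\vartheta$ within $1/n$ is at most $CK^2/(n\sqrt\varepsilon)\to0$. A close subject contributes $o(1)$ at distance $1/n$ or more from its $\vartheta$.

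Let $K'<K$. With probability at least $1-e^{-cK'}$, some subject has $-K'/n\le D<0$. At its $\vartheta$ the normalized criterion is at least $c_k(-1,0)K'^{-2k}-O_p(K^{1-2k})-o_p(1)$. On $|\theta-2|\ge2\delta$ it is $O_p(K^{1-2k})+o_p(1)$. Take $K'$ large and then $K$ large.
\end{proof}

One can regard $1/\varepsilon$ as the number of repeated measurements per subject. For generalized linear mixed models, \citet[Section 3.6]{Ogden21} expects full efficiency when $n\varepsilon^{k+1}\to0$. For $k\ge2$ that rule does not extend to global maximization in nonlinear models. With $k=2$ and $n=\varepsilon^{-2}$, for instance, the rule is satisfied and the estimator converges to the wrong value.

\subsection{One-compartment pharmacokinetics}

A drug is absorbed at rate $k_1=e^{y_1}$ and eliminated at rate $k_2=e^{y_2}$. With a known ratio of dose to clearance, taken to be one, its concentration is
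\[
\phi(t,\by)=\frac{k_1k_2}{k_1-k_2}\big(e^{-k_2t}-e^{-k_1t}\big).
\]
It is measured at $q\ge3$ distinct positive times with independent $\mathcal N(0,\tau^2)$ errors. The log rates are independent normals with means $\theta,\mu$ and variances $s_1^2,s_2^2$. Exchanging the rates leaves the curve unchanged, which is the well-known flip-flop symmetry.

\begin{proposition}\label{prop:pk}
If $s_1\ne s_2$, then for each $\theta$ and all sufficiently small $\tau$ this model has a moving cusp $(z_*,\theta)$.
\end{proposition}

\begin{proof}
Put $\by=(m+x,m-x)$. The vector of concentrations is $G(m,x^2)$ for an analytic function $G$, with partial derivatives $G_1,G_2$. So
\[
\ell=|z-G(m,x^2)|^2/(2\tau^2)+\Pi(m,x),
\]
where the prior term $\Pi$ is a strictly convex quadratic. Since $\Pi_{mx}=s_1^{-2}-s_2^{-2}\ne0$, there is $m_*$ with $\Pi_x(m_*,0)=0$.

No other $\by$ gives the concentrations $G(m_*,0)$. Indeed the difference of two curves is an exponential polynomial with at most four terms $t^ie^{-kt}$, so it has at most three real zeros unless it vanishes identically. It is zero at $t=0$ and at the sampling times. So the curves agree, and their Laplace transform $k_1k_2/((\omega+k_1)(\omega+k_2))$ determines the rates.

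Also $G_1$ and $G_2$ are linearly independent at $(m_*,0)$. With $k_*=e^{m_*}$, the corresponding curves have the independent transforms $2k_*^2\omega/(\omega+k_*)^3$ and $-k_*^3\omega/(\omega+k_*)^4$. A nonzero combination is $te^{-k_*t}$ times a polynomial of degree at most two, so it cannot vanish at three positive times. Let $\mathbf e\ne0$ be the component of $G_2$ orthogonal to $G_1$.

Set $m_0=m_*+\tau\beta$, $z=G(m_0,0)+\tau^2\alpha\mathbf e$, $m=m_0+\tau^2Y$ and $x=\tau X$. Then $\tau^{-2}\{\ell-\Pi(m_0,0)\}$ extends smoothly to $\tau=0$, where it equals
\[
\tfrac12|\alpha\mathbf e-G_1Y-G_2X^2|^2+\Pi_mY+\tfrac12\Pi_{xx}X^2+\Pi_{mx}\beta X .
\]
Minimizing over $Y$ leaves $\frac12|\mathbf e|^2X^4+|\mathbf e|^2(\alpha_0-\alpha)X^2+\Pi_{mx}\beta X$ plus a constant, for some $\alpha_0$. This has a cusp at $(\alpha,\beta)=(\alpha_0,0)$. By the implicit function theorem, $V'=V''=V'''=0$ has a nearby solution $(X,\alpha,\beta)$ for small $\tau$. The rank condition and $V''''>0$ persist.

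It remains to check that this is the only critical path. A critical path has $\ell\le\Pi(m_0,0)+O(\tau^2)$. So it is bounded and its concentrations tend to $G(m_*,0)$, which forces $(m,x)\to(m_*,0)$. There $|G(m,x^2)-G(m_0,0)|\ge c\tau^2(|Y|+X^2)$, while convexity gives $\Pi(m,x)-\Pi(m_0,0)\ge-C\tau^2(|Y|+|X|)$. Hence $(Y,X)$ is bounded, and it tends to the unique minimizer of the limit function. Near that point $V''''>0$, so the solution found above is the only minimizer.

Finally, the kernel direction in $\by$ tends to $(1,-1)$, and $\partial_\theta\nabla\ell=(-s_1^{-2},0)$. So the cusp is moving.
\end{proof}

The model density is positive everywhere, so Theorem~\ref{thm:one} applies at the true parameter. The cusp lies within $O(\tau^2)$ of the noise-free data for a subject with equal rates. No unusual measurement error is needed to reach it.

\section{Discussion}

In the models studied here, correction terms that improve the approximation for typical data ruin it on long records. The exponents $4k/5$ and $2k$ do not depend on the dimension or on the details of the model. For $k=1$ the harmful peaks are narrow, and a fixed grid of parameter values would usually miss them. For $k\ge2$ a grid does not help: by Theorem~\ref{thm:laws}(a), even the comparison of two fixed values remains random. Under Theorem~\ref{thm:cube}, standard errors of order $n^{-1/2}$ understate the variability of the basic estimator.

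The results have limits. They concern global maximization over one parameter, and not the output of a particular optimizer. Models whose Hessian is positive definite everywhere, such as the Tokyo rainfall model in \citet{Till}, have no cusps. The proof of Theorem~\ref{thm:series} uses exact saturation and very rare large observations, so it says nothing about practical sample sizes. We have not proved it for general maps or for the SIR model.

There is a simple remedy in Theorem~\ref{thm:logistic}(b). If each subject's total correction is clipped to $[-1,1]$, the corrections contribute $O(n)$, and the same proof gives consistency for every relation between $n$ and $\varepsilon$. Finding a comparable safeguard for a general time series, at linear cost and with higher-order accuracy, is left open here.

\section{Appendix: Proof for one long series}

\subsection{Cutting the record into blocks}

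We take $\kappa$ small, as required below. The constants that determine how small depend only on $f$ and $\Theta$. Constants in probability bounds and in bounds on the $C_j$ may also depend on $k,s,\tau,\mu$.

A critical path of \eqref{eq:ell} satisfies
\begin{equation}\label{eq:stat}
(1+\kappa)\hat y_t=z_t+\kappa\theta f(\hat y_{t-1})+\kappa\theta f'(\hat y_t)\big(\hat y_{t+1}-\theta f(\hat y_t)\big),
\end{equation}
with the terms from missing transitions dropped at $t=1,n$. The last term vanishes if $|\hat y_t|\ge1$. So always $|\hat y_t|\le|z_t|+1$.

Cut the record after each time with $|\hat y_t|\ge1$. All derivatives of $f$ vanish at such a value. So the Taylor series of $\ell$ splits over the blocks, and $\log|\bH|$ and the $C_j$ are sums over blocks. A block with one point is quadratic and contributes $O(1)$.

A longer block consists of times $u,\dots,t+1$, with $|\hat y_i|<1$ for $u\le i\le t$. Put $d=t-u+1$. By \eqref{eq:stat},
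\begin{equation}\label{eq:quiet}
|z_i|\le3/2\qquad(u\le i<t).
\end{equation}
If $u>1$, the block depends on the earlier path only through $f(\hat y_{u-1})=f(\pm1)$.

We reduce the block to the single variable $y=y_t\in[-2,2]$. Its last variable is Gaussian, with minimizer
\begin{equation}\label{eq:last}
y_{t+1}=\big(z_{t+1}+\kappa\theta f(y)\big)/(1+\kappa).
\end{equation}
Under \eqref{eq:quiet}, the equations \eqref{eq:stat} for $y_u,\dots,y_{t-1}$ define a contraction of $[-2,2]^{d-1}$ into its interior, in the maximum norm. Each equation involves at most three variables. So the solution is unique, and its derivatives of each order in $(y,\theta)$ are bounded independently of $d$. Substituting these values into $\tau^2\ell$ leaves, up to a constant,
\begin{equation}\label{eq:V}
V(y)=\tfrac12(y-z_t)^2-\rho\theta f(y)+\kappa\Psi(y,\theta),\qquad\rho=\frac{\kappa z_{t+1}}{1+\kappa}.
\end{equation}
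Here $\Psi'=y-\theta f(y_{t-1})+\theta^2ff'/(1+\kappa)$, with the first two terms absent if $t=1$. Thus $\Psi'$ and its derivatives in $(y,\theta)$ are bounded independently of $d$ and $\kappa$. The function $\Psi$ does not involve $z_t$ or $z_{t+1}$.

Put $\lambda=V''(\hat y_t)$. We claim that
\begin{equation}\label{eq:third}
V'''(\hat y_t)^2\le C(1+|\rho|)\lambda .
\end{equation}
If $|z_{t+1}|<2$, then $\lambda\ge1/2$ and this is clear. Otherwise \eqref{eq:last} stays in one flat part of $f$ for all $y$, so changing $y$ does not affect the next block. Global minimality then gives $V(\hat y_t+x)\ge V(\hat y_t)$ for $|x|\le1$. Let $K=C(1+|\rho|)$ bound both $\lambda$ and $|V''''|$. Taylor's formula gives $\lambda/2+V'''(\hat y_t)x/6+Kx^2/24\ge0$. Taking $x=\pm\sqrt{\lambda/K}$, or $x\to0$ if $\lambda=0$, proves \eqref{eq:third}.

The Hessian of $\tau^2\ell$ in the eliminated variables is $I+O(\kappa)$. Expanding the integral over them gives an amplitude $\exp(\sum_{i\ge0} h^iA_i(y))$, where each $A_i$ and each of its derivatives is bounded by $Cd^C$. In the remaining integral put $y=\hat y_t+\sqrt\lambda\,x$ and $h=\lambda^2h'$. The new exponent has second derivative $1$ and $i$th derivative $\lambda^{i/2-2}V^{(i)}(\hat y_t)$. By \eqref{eq:third}, these are bounded by powers of $C(1+|\rho|)$. Therefore, for $k\ge1$, the block contributes at most
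\begin{equation}\label{eq:block}
C(d+|\rho|)^C(1+\lambda^{-2k})
\end{equation}
to $|\log|\bH||+\sum_{j\le k}|C_j|$.

\subsection{The upper bound}

The two zeros of $f'''$ are the points where $f''$ has its positive maximum and its negative minimum. Let $\mathcal I$ be the union of two small closed intervals around them, on which $f'$, $|f''|$, $|f''''|$ and $|(f'''/f'')'|$ are bounded below. Because $f$ is S-shaped, any point where $f''\ne0$ and $|f'''/f''|$ is small enough lies in $\mathcal I$.

Fix a small $c_0>0$. If $(1+|\rho|)\lambda\ge c_0$, then \eqref{eq:block} is at most $C(d+|\rho|)^C$. If not, \eqref{eq:V} and \eqref{eq:third} give
\begin{equation}\label{eq:near}
\tfrac12\le\rho\theta f''(\hat y_t)\le2,\qquad|\rho\theta f'''(\hat y_t)|\le C(\sqrt{c_0}+\kappa).
\end{equation}
So $\hat y_t\in\mathcal I$ and $|\rho|\le\rho_0$, a constant.

Now fix $u$, $t$ and the sign of $\hat y_{u-1}$, whether or not they describe an actual block. If \eqref{eq:quiet} holds and $|\rho|\le\rho_0$, define
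\[
R(\theta)=\min_{y\in\mathcal I}\max\big(|V'(y)|^{1/3},\,|V''(y)|^{1/2},\,|V'''(y)|\big).
\]
Otherwise put $R=\infty$. In the case \eqref{eq:near} we have $R\le C\sqrt\lambda$. We claim that for some $\chi<1$ and all $r>0$,
\begin{equation}\label{eq:R}
P(R(\theta)\le r)\le C\chi^dr^5,\qquad P\big(\textstyle\min_\Theta R\le r\big)\le C\chi^dr^2 .
\end{equation}

The event \eqref{eq:quiet} has probability at most $\chi^{d-1}$, where $\chi=P(|\tau\eta_1|\le3/2)$. So we may take $r\le1$. Condition on the data in \eqref{eq:quiet}. Then $(z_t,\rho)$ has a bounded density. The combination
\[
Q=V'''-\frac{f'''}{f''}V''=\kappa\Psi'''-\frac{f'''}{f''}(1+\kappa\Psi'')
\]
does not involve $(z_t,\rho)$, and $|Q'|\ge c$ on $\mathcal I$. If $R\le r$, the minimizing $y$ has $|Q(y)|\le Cr$. So it is within $Cr$ of one of two points $y_0\in\mathcal I$ that do not depend on $(z_t,\rho)$. Taylor's formula gives $|V''(y_0)|\le Cr^2$ and $|V'(y_0)|\le Cr^3$. The first inequality confines $\rho$ to an interval of length $Cr^2$. Given $\rho$, the second confines $z_t$ to an interval of length $Cr^3$. This proves the first bound in \eqref{eq:R}.

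The derivatives of $V$ are Lipschitz in $\theta$. So $R(\theta)\le r$ implies $R(\theta')\le Cr$ when $|\theta'-\theta|\le r^3$. A grid with spacing $r^3$ gives the second bound.

Add \eqref{eq:block} over all possible blocks, and bound $\ell(\hat\by)$ by comparison with the path $\by=z$. We get
\begin{equation}\label{eq:total}
|L_{n,k}(\theta)|\le T+\sum_{t<n}W_t(\theta),\qquad W_t(\theta)=C\sum_{u\le t,\ \pm}d^CR(\theta)^{-4k},
\end{equation}
where
\[
T=C\Big(n+\sum_tz_t^2\Big)+C\sum_{u\le t<n}\mathbf 1\{\eqref{eq:quiet}\text{ holds}\}\,(d+|z_{t+1}|)^C .
\]
The condition on $\mu$ gives $ET\le Cn$. If $W_t>x$, one of its terms exceeds $cx/d^2$. Summing \eqref{eq:R} over $d$ therefore gives
\begin{equation}\label{eq:W}
P(W_t(\theta)>x)\le Cx^{-5/(4k)},\qquad P\big(\textstyle\sup_\Theta W_t>x\big)\le Cx^{-1/(2k)} .
\end{equation}
The second bound in \eqref{eq:R} also shows that almost surely no $\theta$ has a degenerate critical path.

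\subsection{A cusp inside a short window}

Consider the block with $u=t>1$ and $\hat y_{t-1}\ge1$ as a model of its own, with latent variables $(y_t,y_{t+1})$ and data $\zeta=(z_t,z_{t+1})$. Let $g_k(\zeta,\theta)$ be its Laplace approximation. Now \eqref{eq:V} holds on the whole line, with
\[
\Psi=\tfrac12\big(y-\theta f(1)\big)^2+\frac{\theta^2f(y)^2}{2(1+\kappa)} .
\]
Define
\[
\rho_*(\theta)=\min_{y:\,f''(y)>0}\frac{1+\kappa\Psi''(y,\theta)}{\theta f''(y)},
\]
and let $y_*$ attain the minimum. At $\rho=\rho_*$ the function $V$ is convex, and $V''(y_*)=V'''(y_*)=0$. As in \eqref{eq:near}, $y_*\in\mathcal I$. So $V''''(y_*)=-\rho_*\theta f''''(y_*)+O(\kappa)$ is nonzero, and hence positive.

Choose $z_t$ to make $V'(y_*)=0$. Its size is bounded independently of $\kappa$, and $y_*$ is then the unique minimizer. The Jacobian determinant of $(V',V'')$ in $(z_t,\rho)$ is $\theta f''(y_*)\ne0$. Also $\partial_\theta V'=-\rho_*f'(y_*)+O(\kappa)\ne0$. So every $\theta\in\Theta$ has a moving cusp $\zeta_*(\theta)$.

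The data $\zeta_*(\theta)$ are degenerate for no other parameter value. Indeed, a degenerate minimum with $\rho>0$ lies in the component of $\mathcal I$ where $f''>0$, and it has $Q=0$. Since $Q$ is monotone there, it is $y_*$, and so $\rho=\rho_*$. For small $\kappa$, $\rho_*$ is strictly decreasing in $\theta$.

Fix $\theta_1\in\Theta$ and a small neighborhood $U$ of $\zeta_*(\theta_1)$. On $U$ we have $z_{t+1}\ge c/\kappa\ge3$. Call the window $t-1,\dots,t+2$ \emph{open} if $\zeta\in U$ and $z_{t-1},z_{t+2}\in[3,4]$. In an open window $\hat y_t$ and $\hat y_{t+2}$ are bounded independently of $\kappa$. So \eqref{eq:stat} gives $\hat y_{t-1}>1$ and $\hat y_{t+1}>1$, for every $\theta$ and whatever the other data are. On the set of paths with these two properties, $\ell$ splits exactly. For any family of disjoint open windows, therefore,
\begin{equation}\label{eq:split}
L_{n,k}(\theta)=\sum_{\text{windows}}g_k(\zeta,\theta)+\text{a term not involving these pairs }\zeta .
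\end{equation}

By the condition on $\mu$, there are at least $cn$ disjoint windows on which $\mu$ is bounded by a fixed constant. We use only these. They are open independently, each with probability at least $c$. On $U$, the density of each $\zeta$ is bounded above and below.

\subsection{Completing the proof of Theorem~\ref{thm:series}}

(a) The transition densities are bounded, so $\log M_n\le Cn$. Jensen's inequality, applied under the measurement densities, gives $\log M_n\ge-C(n+\sum z_t^2)$. Thus $\log M_n=O_p(n)$, which is negligible for $k\ge2$. By \eqref{eq:total}, \eqref{eq:W} and Lemma~\ref{lem:upper}, $L_{n,k}(\theta)=O_p(n^{4k/5})$.

For the lower bound take $\theta_1=\theta$. With probability tending to one, at least $cn$ windows are open. Condition on which ones they are, and on all data except their pairs $\zeta$. Then \eqref{eq:split} is a constant plus a sum of independent terms. Apply \eqref{eq:vol1} and Lemma~\ref{lem:lower} as in Theorem~\ref{thm:one}. This gives
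\[
\limsup_{n\to\infty}P\big(|L_{n,k}(\theta)|\le\delta n^{4k/5}\big)\le C\delta^{5/(8k)} .
\]

(b) Take $\theta_1\in J$. Since $\zeta_*(\theta_1)$ is degenerate only at $\theta_1$, we can make $U$ so small that $g_k$ is bounded on $U\times(\Theta\setminus J)$. Put $x=Kn^{2k}$. By \eqref{eq:vol2} there is a set $U_x\subset U$ of area $cx^{-1/(2k)}$ on which $\sup_Jg_k>x$. Let $E_t$ be the event that the window at $t$ is open and its pair lies in $U_x$. These events are independent, and
\[
cK^{-1/(2k)}\le\sum_tP(E_t)\le CK^{-1/(2k)} .
\]

On $E_t$, the remainder $L_{n,k}-g_k(\zeta,\cdot)$ obeys the bound \eqref{eq:total} with only the terms that do not involve $\zeta$. For events concerning those terms, conditioning on $E_t$ only restricts $z_{t-1}$ and $z_{t+2}$ to $[3,4]$. This multiplies probabilities by at most a constant. So \eqref{eq:W} and Lemma~\ref{lem:upper} give
\[
P\Big(\sup_\Theta|L_{n,k}-g_k(\zeta,\cdot)|>x/3\ \Big|\ E_t\Big)\le CK^{-1/(2k)}+o(1)\le\tfrac12
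\]
for large $K$ and $n$.

Suppose that $E_t$ occurs and the remainder is at most $x/3$. Then $\sup_JL_{n,k}>2x/3$, while $L_{n,k}\le x/3+C$ outside $J$. So $\hat\theta_{n,k}\in J$. Bonferroni's inequality now gives
\[
P(\hat\theta_{n,k}\in J)\ge\frac12\sum_tP(E_t)-\Big(\sum_tP(E_t)\Big)^2 .
\]
For a fixed large $K$, the right side is bounded away from zero. \qed

\end{document}
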